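# Birkhoff-von-Neumann Switches with Planned Deflection: The Worst-Case Delay of Fixed Schedules up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Birkhoff-von-Neumann (BvN) switch repeats connection patterns computed from the mean traffic matrix, and deflection lets a packet cross the fabric more than once. We determine how small the delay of such a switch can be. The traffic consists of Poisson bursts of geometric size with mean $b$, each of the $N$ ports has load $\rho$ close to 1, and a loss probability $0<p\le 1-\rho$ is allowed. For the worst known traffic matrix, and up to factors polylogarithmic in $N$, $b$, $1/(1-\rho)$ and $1/p$, the least mean delay is $Nb/(1-\rho)$ without speedup and $(Nb)^{1/S}+b/(1-\rho)$ with a fixed integer speedup $S\ge2$. The last term is the delay of an output-queued switch. The upper bound holds for every traffic matrix of load $\rho$ and keeps packets in order. The schedule never changes, and a central controller adjusts routing tables once per frame. With fixed tables and no exchange of state, delay $((Nb)^{1/S}+b)/(1-\rho)$ is achievable up to the same factors. The lower bounds hold under uniform traffic for every fixed schedule and every policy that forwards packets without copying or coding.

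## I. Introduction

An input-queued switch needs a connection pattern in every time slot. If the patterns are computed on line, a fabric running at twice the line rate can emulate an ideal output-queued switch [4], but it must solve a matching problem for each pattern. Path switching [2] and BvN switching [3] avoid this computation by repeating patterns derived from the mean traffic matrix. The price is delay. Under uniform traffic each input/output pair, or virtual circuit (VC), is served once in $N$ slots, so a burst of $b$ packets takes about $Nb$ slots to leave.

Zhang, Ye, Lee, Yan and Hu [1] proposed to compensate for bursts by deflection. In their D-BvN switch, an overflow packet uses an idle connection to another output, returns over a feedback link, and tries again. Their analysis treats uniform traffic under an idealized approximation. Near full load it predicts a delay that is, in our notation, still of order $Nb/(1-\rho)$. This leaves the underlying question open: how far can deflection replace on-line scheduling? We answer it, up to logarithmic factors, for the worst-case traffic matrix.

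### A. Previous work on the delay of switches with fixed schedules

Without deflection, schedules that ignore the backlog have delay $\Omega(N)$ under uniform traffic [5]. The load-balanced BvN switch [6] follows Valiant and Brebner [7] in sending every packet through an intermediate port, which costs a second crossing of the fabric. A packet then waits on the order of $N$ slots for its second connection. The Full Ordered Frames First algorithm restores packet order at an additional delay of $O(N^2)$ [8]. Sprinklers [9] uses the VC rates to choose the intermediate ports, but keeps the round-robin patterns. RotorNet [10], like D-BvN, relays traffic over the capacity that direct traffic leaves unused.

Sublinear latency appears in the theory of oblivious reconfigurable networks. Latency of order $N^{1/h}$ takes about $2h$ hops if oblivious routing must serve every demand [11], and one schedule can be nearly optimal for all $h$ at once [13]. Randomization lowers the hop count to about $h+1$ [12]. A counting argument shows that $h$ hops are necessary, and $h$ hops suffice for uniform demand [11], [12]. These results concern fluid demands that respect the port capacities, so they involve no queueing. Work on demand-aware topologies, such as [14], compares throughputs. To our knowledge, no earlier result attains the $h$-hop bound for every known traffic matrix, or determines the joint effect of switch size, burstiness and load.

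### B. Our approach in this paper

Let $D^*$ be the least mean delay achievable with a fixed schedule and loss probability at most $p$, for the worst traffic matrix of load $\rho$. The model is given in Section II. For a fixed integer speedup $S$ and $0<p\le1-\rho\le 1/(4S+4)$, we prove that, up to polylogarithmic factors,

$$
D^*\approx\begin{cases}\dfrac{Nb}{1-\rho}, & S=1,\\[3mm] (Nb)^{1/S}+\dfrac{b}{1-\rho}, & S\ge2.\end{cases}\tag{1}
$$

Without speedup, therefore, no deflection rule improves on the order predicted in [1]. With speedup two, which is the fabric capacity of a load-balanced switch, the product becomes a sum. What a fixed schedule adds to the output-queued term is then $\sqrt{Nb}$, a term that does not grow with the load.

We reserve capacity for deflections inside the BvN decomposition. The design rests on three facts:

- Apart from a few VCs that can be served directly, every traffic matrix decomposes into well-connected pieces.
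- Each piece has a sparse $h$-hop network that spreads every burst over many paths.
- Every small change of the link loads that conserves flow can be produced by rerouting, with no additional hops. The random imbalance of one frame can thus be cancelled in the next.

The third fact is what makes (1) additive. It rests on a local-to-global inequality in the spirit of Garland's method [15] and of coboundary expansion (see [16]), and we prove the form that we need. We also use the standard techniques of recursive sparse cuts [17], Euler splitting [18] and stop-and-go framing [19]. One of our lower bounds adapts the counting argument of [11], [12] to bursts.

Section II gives the model and the forwarding procedure. Section III constructs the deflection network. Section IV bounds its delay and compares the result with lower bounds. Section V concludes. Three supporting arguments are placed in the appendices.

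## II. Preliminaries and Overview

The VC from input $i$ to output $k$ receives bursts as a Poisson process of rate $\lambda_{ik}/b$. Burst sizes are geometric on $\{1,2,\dots\}$ with mean $b\ge1$, and all these variables are independent. This corresponds to the on-off traffic of [1] with each on period contracted to an instant. The matrix $\Lambda=[\lambda_{ik}]$ has *load* $\rho$ if all its row and column sums equal $\rho$.

The fabric executes one permutation every $1/S$ slots. A *fixed schedule* is a sequence of permutations that may depend on the traffic parameters but not on the arrivals. Each connection, called a *token*, carries at most one packet. Output $j$ can return a packet to input $j$ over a feedback link running at fabric speed. It can also queue the packet for its output line, which transmits one packet per slot. A *policy* decides which packets use the tokens and which are dropped. Packets are neither copied nor coded.

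For the packets arriving in $[0,t]$, take the expected number never delivered and the expected total delay of those delivered. Divide both by $N\rho t$. The upper limits as $t\to\infty$ are the loss probability $P_l$ and the mean delay $D$.

The construction has an integer hop count $h\ge2$, a margin $\varepsilon\in(0,1)$ and a loss target $p\in(0,1)$. It assumes

$$
\frac1{h+1}\le\rho\le(1-\varepsilon)\min\{1,S/h\}.\tag{2}
$$

We use the following notation:

- $\ell=\log_2(4Nb/(\varepsilon p))$.
- $C$, $c$ and the constants in $O(\cdot)$ depend only on $h$ and $S$, and may change between occurrences.
- $x\lesssim y$ means $x\le\ell^Cy$, and $x\approx y$ means $x\lesssim y\lesssim x$.
- An array $x'$ is *$\delta$-close* to $x$ if $|x'-x|\le\delta x$ in every entry.

A *link* is a FIFO queue at an input, together with its own share of the tokens to one output. Several links may join the same ports. The following smooth version of the BvN decomposition is proved in Appendix A.

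**Lemma 1.** *Suppose that $E$ links have rates $C_e$ summing to at most $(1-\varepsilon/2)S$ at every input and every output. Then some periodic schedule gives each link $e$ at least $C_et-\sigma$ tokens in every interval of length $t$, where $\sigma=2\lceil\log_2(2E/\varepsilon)\rceil+1$.*

We will have $E\lesssim N^2$, so $\sigma=O(\ell)$.

Each VC is given a frame length $L\ge1$ and a *table*, which is a probability distribution on paths of at most $h$ links. VCs that share a link have the same $L$ and use that link at the same position in their paths. Packets are forwarded as follows.

- **Step 1.** Each packet arriving in frame $\nu$, the interval $((\nu-1)L,\nu L]$, draws a path independently from its table.
- **Step 2.** It is released to the $t$th link of its path at time $(\nu+3t-3)L$. It is dropped if that link does not send it within $2L$ slots.
- **Step 3.** Exactly $(3h+1)L$ slots after its arrival, it joins the FIFO queue of its output line.

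The delay before the output queue is constant for each VC, so its packets stay in order. Constant shifts preserve Poisson processes. The input of each output queue is therefore a subset of a compound Poisson flow of load $\rho\le1-\varepsilon$. Removing packets from a FIFO queue delays no other packet, so the Pollaczek–Khinchine formula gives

$$
D\le\frac{3h+1}{N\rho}\sum_{i,k}\lambda_{ik}L_{ik}+O(b/\varepsilon).\tag{3}
$$

To describe the traffic on one link, call a set of packets a *$\chi$-marking* if each packet is included independently, with a probability that depends only on its VC and is at most $\chi$. Put $\beta=1+b\chi$. The next lemma is proved in Appendix B.

**Lemma 2.**

*(a) Let $X$ count the packets of a $\chi$-marking in a fixed interval, with $\mathbb EX\le\mu$. Then $\operatorname{Var}X\le2\beta\mu$ and*

$$
\Pr\{|X-\mathbb EX|\ge y\}\le2\exp\big(-c\min\{y^2/\mu,\,y\}/\beta\big).
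$$

*(b) Let a link of rate at least $(1+\delta)z$ receive one batch every $L$ slots, where $Lz\ge2\sigma$. A batch is sent within $2L$ slots if, for every $m\ge1$, the number of packets in it and its $m-1$ predecessors is at most*

$$
\big((1+\delta)m+\tfrac12\big)Lz.\tag{4}
$$

*(c) Suppose also that the batches are subsets of consecutive frames of a $\chi$-marking of rate at most $z$. Let $\varepsilon/4\le\delta\le1$ and $Lz\ge C\ell\beta/\delta$, with $C$ large enough. Then the expected number of packets of a batch not sent within $2L$ slots is at most $pLz/(2S(h+1))$.*

The link rates sum to at most $NS$, and $\rho\ge1/(h+1)$. Hence all links covered by part (c) together contribute at most $p/2$ to $P_l$.

## III. Flow Model of the Deflection Network

This section concerns mean rates only. We first study one routing decision, then decompose $\Lambda$, build a network for each piece, and place the networks on the ports.

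### A. Analysis of a single split

Let $A$ be a nonnegative matrix with positive row sums $r_i$ and column sums $c_k$. Its *gap* is the largest $g\le1$ such that, for all real vectors $x,y$,

$$
\sum_{i,k}A_{ik}(x_i-y_k)^2\ge g\min_t\sum_ir_i(x_i-t)^2.\tag{5}
$$

The gap equals $1-\sigma_2^2$, where $\sigma_2$ is the second singular value of $[A_{ik}/\sqrt{r_ic_k}]$, taken as zero if there is none. It is therefore unchanged by transposition. By (5), adding rows together cannot decrease it. Applying (5) to the indicators of level sets and integrating over the level gives

$$
\sum_{i,k}A_{ik}|x_i-y_k|\ge\frac g2\min_t\sum_ir_i|x_i-t|.\tag{6}
$$

A *split* assigns to each column $k$ a distribution $\pi_k$ on a set of colors. Its *children* are the matrices $A^J_{ik}=A_{ik}\pi_k(J)$, with zero columns deleted. The split is *$g$-good* if:

- every child has positive row sums and gap at least $g$;
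- for every row $i$ and color set $X$, the variance of $\pi_k(X)$ is at most $(g/24)^2$ times its mean, when $k$ is drawn with probability $A_{ik}/r_i$.

**Lemma 3.** *Consider a $g$-good split of $A$, with $g>0$. Let $A'$, $[r'_{iJ}]$ and $[c'_{kJ}]$ be $\delta$-close to $A$, to the row sums $[r_{iJ}]$ of the children, and to their column sums $[c_{kJ}]$, respectively. Suppose that*

$$
\sum_Jr'_{iJ}=\sum_kA'_{ik},\qquad\sum_Jc'_{kJ}=\sum_iA'_{ik},\qquad\sum_ir'_{iJ}=\sum_kc'_{kJ}.\tag{7}
$$

*Then $A'=\sum_JA'^J$, where $A'^J$ has row sums $r'_{iJ}$ and column sums $c'_{kJ}$, and is $(35\delta/g)$-close to $A^J$.*

*Proof.* Scale $A$ so that $A^J_{ik}$ is a probability distribution on triples $(i,k,J)$, and let $\|\cdot\|$ be the corresponding $L^1$ norm. For functions $x_{iJ},y_{kJ},f_{ik}$ define

$$
\Phi=\sum x_{iJ}(r'_{iJ}-r_{iJ})+\sum y_{kJ}(c'_{kJ}-c_{kJ})+\sum f_{ik}(A'_{ik}-A_{ik}),\qquad G=\|x+y+f\|.
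$$

Then $|\Phi|\le\delta(\|x\|+\|y\|+\|f\|)$. By (7), both $\Phi$ and $G$ are unchanged by

$$
(x,y,f)\mapsto(x-u_i-t_J,\ y+v_k+t_J,\ f+u_i-v_k).\tag{8}
$$

We show that such a change can make the three norms sum to at most $35G/g$. We may assume that $\|x\|$ is already minimal under (8).

Let $\psi(a)=\min\{1,\max\{0,2a-\frac12\}\}$. For a random variable $U$ with distribution function $F_U$, let $M(U)$ be the mean of the distribution $\psi\circ F_U$. This is the interquartile mean. It commutes with the addition of constants, and

$$
|M(U)-M(V)|\le\int|\psi(F_U)-\psi(F_V)|\le2\,\mathbb E|U-V|.\tag{9}
$$

Using conditional distributions, put

$$
u_i=M(x\mid i),\qquad m_{ik}=M(x\mid i,k),\qquad v_k=M(-y\mid k).
$$

The law of $J$ given $(i,k)$ is $\pi_k$, so $M(-y-f\mid i,k)=v_k-f_{ik}$. By (9), $\|f+m-v\|\le2G$.

Next fix $i$ and a level $t$. Let $F_k=\pi_k\{J:x_{iJ}\le t\}$, let $F$ be its mean over $k$ given $i$, and put $\bar F=\min\{F,1-F\}$ and $\eta=g/24$. The variance condition, applied to this color set and its complement, gives $\operatorname{Var}F_k\le\eta^2\bar F$. It follows that

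$$
\mathbb E_k|\psi(F_k)-\psi(F)|\le6\eta\bar F.
$$

Indeed, if $\bar F\ge1/8$, the left side is at most $2\eta\sqrt{\bar F}\le6\eta\bar F$. If $\bar F<1/8$, then $\psi(F_k)=\psi(F)$ unless $|F_k-F|>1/8$, which has probability at most $64\eta^2\bar F\le6\eta\bar F$.

Since $\int\bar F\,dt\le\mathbb E[\,|x|\mid i\,]$, the first inequality in (9) gives $\|m-u\|\le g\|x\|/4$. Put $x'=x-u$, $y'=y+v$ and $f'=f+u-v$. Then

$$
\|f'\|\le2G+g\|x\|/4,\qquad\|x'+y'\|\le3G+g\|x\|/4.
$$

Applying (6) to each child yields numbers $t_J$ with

$$
\|x'-t\|\le\frac2g\|x'+y'\|\le\frac{6G}g+\frac{\|x\|}2.
$$

By minimality, $\|x\|\le\|x'-t\|$, so both are at most $12G/g$. Hence $\|f'\|\le5G$ and $\|y'+t\|\le6G+12G/g$. The three norms sum to at most $35G/g$, as required.

Thus $|\Phi|\le(35\delta/g)\|x+y+f\|$. By the Hahn–Banach theorem there is a function $\omega$ with $|\omega|\le35\delta/g$ such that $\Phi=\mathbb E[\omega(x+y+f)]$ for all $x,y,f$. Comparing coefficients shows that $A'^J_{ik}=A^J_{ik}(1+\omega_{ikJ})$ has the required sums. ∎

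Good splits exist even when each column uses few colors. Put $C_1=10h3^h$ and $n_0=4C_1N$. The following lemma is proved in Appendix C.

**Lemma 4.** *Let $A$ have at most $n_0$ rows, gap at least $g>0$, and entries $A_{ik}\le\alpha r_i$. Let $q\le n_0$ and*

$$
s=\min\big\{q,\ \lceil C\ell g^{-2}\max\{1,\alpha q\}\rceil\big\},
$$

*with $C$ large enough. There is a $(g/3)$-good split with $q$ colors in which each $\pi_k$ is uniform on $s$ colors and $r_i/(2q)\le r_{iJ}\le3r_i/(2q)$ for all $i,J$.*

### B. Decomposition of the traffic matrix

Put

$$
\phi=\frac1{8\log_2n_0},\qquad d_0=\big\lceil(n_0/b^{h-1})^{1/h}\big\rceil,\qquad\text{so that}\quad bd_0=O\big(b+(Nb)^{1/h}\big).\tag{10}
$$

We assign the VCs in rounds. Let $W$ be the total rate of the VCs still unassigned at the start of a round, and call $w=W/(C_1N)$ the *scale* of the round.

First, declare every unassigned VC of rate above $w/d_0$ *heavy*. There are at most $C_1Nd_0$ of these.

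Second, at each input and each output, group the other unassigned VCs greedily into bundles of rate at most $2w$, all but one having rate at least $w$. Call the bundles *terminals*. There are at most $2(C_1+1)N\le n_0$ terminals. The VCs form a bipartite graph on them, weighted by rate.

Third, start with all terminals in one part. Whenever a part $U$ has a subset $X$ with $0<|X|\le|U|/2$ that is joined to $U\setminus X$ by weight less than $\phi w|X|$, cut $U$ into these two sets. A terminal lies on the smaller side at most $\log_2n_0$ times. The total weight cut is thus at most $\phi wn_0\log_2n_0=W/2$. The cut VCs pass to the next round.

Each final part with at least two terminals is a *piece*. Write it as a matrix $A$ whose rows are input terminals and whose columns are output terminals. Then

$$
\phi w\le r_i,c_k\le2w,\qquad A_{ik}\le w/d_0,\qquad\operatorname{gap}(A)\ge\phi^2/8.\tag{11}
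$$

For the last bound, the graph has conductance at least $\phi/2$. Cheeger's inequality [20] states that the second eigenvalue of the normalized Laplacian is at least half the squared conductance. This gives $1-\sigma_2\ge\phi^2/8$.

We stop when $W\le\varepsilon/(6N)$, which takes $O(\ell)$ rounds. The VCs left over are called *residual*.

### C. Construction of the network

A *relay* is a logical node, placed at some port, that passes packets over the feedback link. A network for a matrix joins its rows to its columns through links and relays. A *routing* divides each entry into nonnegative path rates. We build a network and its *nominal* routing recursively with three operations.

- **Split.** Split the matrix or its transpose. Take the union of the networks of the children, which share no links and no internal relays.
- **Merge.** Partition the rows into groups. Create one relay per group and a link from each row to its relay. Continue with the matrix in which the rows of each group are added together.
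- **Finish.** Create one *last relay*, with a link from every row and a link to every column.

A *circulation* is a signed vector of link loads with zero net flow at every terminal and relay.

**Lemma 5.** *For each piece $A$ of scale $w$ there are positive integers $d\le d_0$ and $T\le\min\{bd,n_0\}$, a number $\gamma\in[\ell^{-C},1/10]$, and a network with $h$ layers of links, such that:*

*(a) The nominal link loads satisfy $z_e\approx w/T$, and every relay has nominal load at most $3^hw$.*

*(b) For every circulation $Y$ with $|Y_e|\le\gamma z_e$ on all links, $A$ has a routing with link loads $z+Y$. In this routing, no VC puts more than a fraction $2d/T$ of its rate on one link.*

*Both statements remain true if any of the last relays are each replaced by two copies that share the traffic in a fixed ratio between $1:2$ and $2:1$.*

*Proof.* Let $A$ have $n$ rows, and put

$$
d=\big\lceil(n/b^{h-1})^{1/h}\big\rceil,\qquad T=\big\lfloor(n/d)^{1/(h-1)}\big\rfloor.
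$$

Since $d\le\min\{n,2n^{1/h}\}$ and $n\le b^{h-1}d^h$, we have $T\ge1$ and

$$
T^{h-1}d\le n\le(2T)^{h-1}d,\qquad d/8\le T\le bd.\tag{12}
$$

Repeat the following $h-2$ times: split each current matrix with $T$ colors, and merge the rows of each child into as many groups as possible with sizes in $[T,2T)$. Then split once more with $T$ colors, split the transpose of each child with $d$ colors, and finish. All $h$ levels of splits use Lemma 4, so every gap is at least $g_*=\phi^2/(8\cdot3^h)$.

*Part (a).* We claim that the matrices have the following sizes.

| Stage | Row sums | Column sums | Entries |
|---|---|---|---|
| Initially | $\approx w$ | $\approx w$ | $\le w/d$ |
| After a split with $T$ colors | $\approx w/T$ | $\approx wd/T$ | $\lesssim w/T$ |
| After a merge | $\approx w$ | $\approx wd/T$ | $\lesssim w/T$ |
| After the transposed split | $\approx w/T$ | $\approx w/T$ | $\lesssim w/T$ |

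In the first split take $\alpha=1/(\phi d)$. By (12), the list size $s_1$ satisfies $T/d\le s_1\lesssim T/d$. In every later split, including the transposed one, the table gives $\alpha q\lesssim1$ and hence $s\approx1$. Lemma 4 now gives the row and column sums after each split. The entries are bounded by the row sums.

For a merge, choose the partition uniformly at random with the prescribed group sizes. Before the $t$th merge there are $\lfloor n/T^{t-1}\rfloor\ge Td$ rows. A merged entry therefore has mean at most $2/d$ times its column sum, which is $\lesssim w/T$. Its summands are also $\lesssim w/T$. The Chernoff bound holds for sampling without replacement [21]. A union bound over at most $n_0^2$ entries shows that some partition makes all entries $\lesssim w/T$. This proves the table.

Each link carries a row sum just before a merge, or a row or column sum at the finish. Hence $z_e\approx w/T$. A relay created by the $t$th merge has load at most $2\cdot3^tw$. By (12), a last relay has load at most $2wn(3/2)^h/(T^{h-1}d)\le3^hw$.

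Replacing a last relay by two copies is one further split, with two colors and $\pi_k$ independent of $k$. This split is $g_*$-good, and it changes link loads by a factor of at most 3.

*Part (b).* Put $K=35/g_*$ and $\gamma=K^{-h-1}/10$. Let $B$ be a matrix of the construction with at most $j$ levels of splits still to come. We prove the following by induction from the finish. Suppose that $B'$ and $z'$ are $\delta$-close to $B$ and its nominal link loads, with $K^j\delta\le1/10$. Suppose that $z'$ is a flow whose supplies and demands are the row and column sums of $B'$. Then $B'$ has a routing with loads $z'$.

At a finish, the only routing of $B'$ has these loads.

At a merge, the loads on the new links are the row sums of $B'$. By conservation at the new relays, the rest of $z'$ is a flow for the merged matrix, which is again $\delta$-close to nominal. Route the merged matrix by induction, and share the paths of each merged entry proportionally among its summands.

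At a split, restrict $z'$ to the network of each child. The resulting supplies and demands are $\delta$-close to nominal and satisfy (7). Lemma 3 divides $B'$ into matrices with these sums that are $K\delta$-close to the children. They are nonnegative, and induction applies to each.

Now take $B'=A$ and $z'=z+Y$. In the first split, each child receives at most a fraction $1.1/s_1\le2d/T$ of any VC. Every link belongs to the network of just one of these children, which proves the last assertion of (b). ∎

### D. Capacity assignment

Each heavy VC gets a direct link of rate $\frac32\lambda_{ik}$. Each residual VC gets a direct link of rate $\varepsilon/(4N)$. Each link of a piece gets rate $(1+\varepsilon/4)z_e$. Since $\varepsilon$ may be very small, the relays must be placed without wasting capacity.

**Lemma 6.** *Under (2), the relays can be placed, with some last relays divided as in Lemma 5, so that these rates satisfy the hypothesis of Lemma 1 with $E\lesssim N^2$.*

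*Proof.* Let $\mu_j$ and $\mu'_j$ be the total rates of heavy VCs at input $j$ and at output $j$. Give port $j$ the relay allowance

$$
R_j=(h-1)\rho-\tfrac12\max\{\mu_j,\mu'_j\}\ge\rho/2.
$$

Let $H$ be the total heavy rate and $V\le N\rho-H$ the total rate of the pieces. Since $h\ge2$,

$$
\sum_jR_j\ge(h-1)N\rho-H\ge(h-1)V.
$$

The last relays have total load $V$, and the other relays have total load $(h-2)V$. Every scale is at most $\rho/C_1$, so each relay has load at most $\zeta=\rho/(10h)$.

Place the other relays first, adding them to port $j$ as long as its relay load is below $(h-2)R_j/(h-1)$. All of them get placed. Each port has room of at least $R_j/(h-1)-\zeta\ge4\zeta$ left, and the total room is at least $V$.

Lay these rooms end to end on a segment. Lay the last relays on the same segment, as intervals with lengths equal to their loads. Fill any excess with fictitious relays of load at most $\zeta$. At each boundary between two ports, take the relays that meet the open $\zeta$-neighborhood of the boundary. Their union extends between $\zeta$ and $2\zeta$ to each side, and different boundaries involve different relays. Divide each of these relays between the two ports in the ratio of the two extents. Assign every other last relay to the port whose room contains it. No port then exceeds its allowance.

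Count heavy VCs at $3/2$ times their rate. The nominal load at input or output $j$, without the residual VCs, is then at most $\rho+\frac12\max\{\mu_j,\mu'_j\}+R_j=h\rho$. The link rates there sum to at most

$$
(1+\varepsilon/4)h\rho+\varepsilon/4\le(1-\varepsilon/2)S.
$$

Finally, the piece links of one round have total load at most $hC_1Nw$, and each has load $\gtrsim w/n_0$. There are $O(\ell)$ rounds and at most $N^2$ direct links, so $E\lesssim N^2$. ∎

Lemma 1 now supplies the schedule. It is the same for both policies of the next section.

## IV. End-to-End Delay

We first analyze the switch with fixed tables, then add a compensation rule, and finally compare the results with lower bounds. Under both policies, all the delay jitter of a VC arises in its output queue.

### A. Analysis with fixed tables

**Theorem 1.** *Assume (2). For every matrix of load $\rho$ there are a periodic schedule and fixed tables for which Steps 1–3 deliver each VC in order, with $P_l\le p$ and*

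$$
D\lesssim\frac{(Nb)^{1/h}+b}{\varepsilon}.
$$

*Each packet crosses the fabric at most $h$ times, and the ports exchange no queue or traffic state.*

*Proof.* We apply Lemma 2(c) to every link.

For a direct link take $\delta=1/2$, $\chi=1$ and $L=C\ell b/z$. Here $z=\lambda_{ik}$ for a heavy VC and $z=\varepsilon/(6N)$ for a residual VC. Each heavy VC contributes $C\ell b$ to the sum in (3), and all residual VCs together contribute at most $C\ell b$. The direct links thus contribute $\lesssim Nbd_0$.

For a piece, use the routing of Lemma 5(b) with $Y=0$, and take $\delta=\varepsilon/4$. Then $\beta=1+2bd/T\le3bd/T$ and $z_e\approx w/T$, so $L=\ell^Cbd/(\varepsilon w)$ suffices. The pieces of one round have total rate at most $C_1Nw$, so they contribute $\lesssim Nbd_0/\varepsilon$.

Sum over the $O(\ell)$ rounds and use (3) and (10). ∎

The factor $1/\varepsilon$ multiplies the whole bound because each link absorbs its own fluctuations. We now correct these fluctuations by rerouting, so that only those of the terminals accumulate.

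### B. Analysis with compensated tables

**Theorem 2.** *Assume (2). For every matrix of load $\rho$, the same schedule admits a causal policy, with tables updated centrally once per frame, that delivers each VC in order, with $P_l\le p$ and*

$$
D\lesssim(Nb)^{1/h}+\frac b\varepsilon.
$$

*Each packet crosses the fabric at most $h$ times.*

*Proof.* Direct links operate as in Theorem 1. Fix a piece $A$ and take

$$
L=\ell^C(bd+b/\varepsilon)/w,\tag{13}
$$

with $C$ large enough. The delay bound then follows from (3) and (10) as before. It remains to define the tables and bound the loss.

*Target loads.* Write the numbers of packets of a frame at the input and output terminals as $Lr_i(1+\hat r_i)$ and $Lc_k(1+\hat c_k)$, and put $\xi=(\hat r,\hat c)$. Define averaging operators by

$$
(Py)_i=\sum_k\frac{A_{ik}}{r_i}y_k,\qquad(P^*x)_k=\sum_i\frac{A_{ik}}{c_k}x_i.
$$

The input and output totals agree, so $v=\hat r-P\hat c$ has mean zero under the weights $r_i$. On such vectors $PP^*$ contracts the weighted $L^2$ norm by the factor $\sigma_2^2$. By (11),

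$$
\|(PP^*)^mv\|_\infty\le\min\big\{1,\ (2n_0/\phi)^{1/2}(1-\phi^2/8)^m\big\}\,\|v\|_\infty.
$$

Put $a=\sum_{m\ge0}(PP^*)^mv$ and $a'=\hat c-P^*a$. These vectors are linear in $\xi$, and $|a_i+a'_k|\le\kappa\|\xi\|_\infty$ for a number $\kappa$ with $1\le\kappa\lesssim1$. They satisfy $a+Pa'=\hat r$ and $P^*a+a'=\hat c$. Hence the matrix

$$
\big[LA_{ik}(1+a_i+a'_k)\big]
$$

has the same row and column sums as the actual arrivals.

Let $Z$ be the link loads of this matrix when each entry is divided among paths in the nominal proportions. Then $Z-Lz$ is a linear function of $\xi$, and

$$
|Z_e-Lz_e|\le\kappa\|\xi\|_\infty Lz_e.\tag{14}
$$

*Compensation rule.* Group the frames into epochs of $\lceil1/\varepsilon\rceil$ frames, and start each epoch with $Y^0=0$. In frame $\nu$ of the epoch, take the tables from the routing of Lemma 5(b) with loads $z-Y^{\nu-1}/L$. Let $X_e^\nu$ count the packets of the frame whose paths contain $e$, and set

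$$
Y^\nu=Y^{\nu-1}+X^\nu-Z^\nu.\tag{15}
$$

The flows $X^\nu$ and $Z^\nu$ have the same supplies and demands, so $Y^\nu$ is a circulation. Before releasing the frame, test whether

$$
|Y_e^\nu|\le\gamma Lz_e\quad\text{for all }e,\tag{16}
$$

$$
\kappa\,\|\xi^{\nu-m+1}+\dots+\xi^\nu\|_\infty\le\gamma(1+\varepsilon m)/4\quad\text{for }1\le m\le\nu.\tag{17}
$$

If a test fails, drop the packets of the piece in this frame and in the rest of the epoch. Otherwise (16) allows Lemma 5(b) to be used again in the next frame.

*Released packets are never late.* By linearity and (14)–(17), any $m'$ consecutive released frames of one epoch put at most

$$
\big(m'+\gamma(1+\varepsilon m')/4+2\gamma\big)Lz_e
$$

packets on link $e$. Any $m$ consecutive frames meet at most $\varepsilon m+2$ epochs. Their released load is therefore at most

$$
\big((1+\tfrac52\gamma\varepsilon)m+\tfrac92\gamma\big)Lz_e\le\big((1+\varepsilon/4)m+\tfrac12\big)Lz_e.
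$$

Since $T\le bd$, (13) gives $Lz_e\ge2\sigma$. By Lemma 2(b), no packet of the piece is dropped in Step 2.

*The tests rarely fail.* For (17), apply Lemma 2(a) to one terminal of rate $r\ge\phi w$ over $m$ frames. Take $\beta\le2b$, $\mu=mLr$ and $y=\gamma(1+\varepsilon m)Lr/(4\kappa)$. Since $(1+\varepsilon m)^2/m\ge\varepsilon$, the exponent in the tail bound has magnitude $\gtrsim\varepsilon Lw/b$.

For (16), condition on the earlier frames of the epoch, all of which have passed. The conditional mean of $X^\nu$ is $\bar X^\nu=Lz-Y^{\nu-1}$. So (15) becomes

$$
Y^\nu=(X^\nu-\bar X^\nu)-(Z^\nu-Lz),
$$

and the previous imbalance has cancelled. If (17) holds for $m=1$, the second term is at most $\gamma Lz_e/2$ in absolute value on link $e$. To the first term apply Lemma 2(a) with $\beta\le3bd/T$, $\mu=2Lz_e$ and $y=\gamma Lz_e/2$. The exponent has magnitude $\gtrsim Lw/(bd)$.

An epoch involves $2^{O(\ell)}$ such events, and (13) makes both exponents exceed any prescribed multiple of $\ell$. We can thus make the probability of a failure in an epoch at most $p^2/12$.

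Let $Q$ be the number of packets of the piece in the epoch. Since $\mathbb EQ\ge L\phi w\ge2b$, Lemma 2(a) gives $\mathbb EQ^2\le3(\mathbb EQ)^2$. By the Cauchy–Schwarz inequality, the expected number dropped is at most $(p/2)\,\mathbb EQ$. The direct links add at most $p/2$ to $P_l$. ∎

### C. Comparison with lower bounds

**Theorem 3.** *Let $\lambda_{ik}=\rho/N$. The following hold for every fixed schedule and every policy, even one that knows future arrivals.*

*(a) If $h\ge1$ is an integer and $1-P_l-S/((h+1)\rho)\ge\theta>0$, then $D\ge c_\theta\big(b+(Nb)^{1/h}\big)$, where $c_\theta>0$ depends only on $\theta$, $h$ and $S$.*

*(b) If $\rho=1-\varepsilon$ and $P_l\le\varepsilon\le1/200$, then $D\ge b/(4000\varepsilon)$. If also $S=1$, then $D\ge Nb/(4000\varepsilon)$.*

*Proof.* Assume $D<\infty$.

(a) Every delivered packet has delay at least 1, so $\tau=2D/\theta\ge2$. Call a packet *fast* if it is delivered within $\tau$ slots and crosses the fabric at most $h$ times.

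Consider the packets arriving in $[0,t]$. At most $NS(t+\tau)/(h+1)$ of them are delivered within $\tau$ slots after more than $h$ crossings, because each crossing uses a token. By Markov's inequality, a long-run fraction of at most $\theta/2$ is delivered later than $\tau$. Hence the long-run fraction of fast packets is at least $\theta/2$.

A burst contains at most $\tau$ fast packets, since they share one output line. Moreover, given its input, the route of a packet is determined by the times of its crossings. A burst therefore has at most $h(S\tau+1)^h$ routes that are short enough, and each carries at most one of its packets. These routes depend only on the input and arrival time of the burst. Its destination is uniform and independent of both, so on average a fraction $1/N$ of the routes end there. Thus

$$
\frac{\theta b}2\le\min\Big\{\tau,\ \frac{h(2S\tau)^h}N\Big\},
$$

which proves (a).

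(b) Divide the packets into classes of equal rate $\lambda$. For the first bound the classes are the outputs, so $\lambda=\rho$, and lost packets are called *exempt*. For the second bound the classes are the VCs, so $\lambda=\rho/N$, and packets that cross the fabric more than once are also exempt.

The long-run exempt fraction is at most $\delta=4\varepsilon$. To see this in the second case, count the tokens used by packets with delay at most $\tau$. The fraction delivered after two or more crossings is at most $1/\rho-1+P_l+2D/\tau$. Let $\tau\to\infty$ and add the lost packets.

Consider a class and a window $(u,u+t]$. Let $X$ be the number of arrivals and $X_0$ the number of exempt ones. At most $m$ non-exempt packets can both arrive and leave in the window. Here $m=t$ in the first case, and $m$ is the number of direct tokens of the VC in the second. In both cases $m$ is deterministic, and its long-run average over classes and over $u$ is $\lambda t/\rho\le(1+\delta)\lambda t$.

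At time $u+t$ the switch holds at least $(X-m)^+-X_0$ packets of the class that will be delivered. The function $m\mapsto\mathbb E(X-m)^+$ is convex, nonincreasing and 1-Lipschitz. Averaging over classes and over $u$, and using Little's law, we obtain

$$
\lambda D\ge\mathbb E(X-\lambda t)^+-2\delta\lambda t.\tag{18}
$$

Suppose $\lambda t\ge b$. The variance $V$ of $X$ is at least $b\lambda t$. A burst size has fourth moment at most $24b^4$, so

$$
\mathbb E(X-\lambda t)^4\le3V^2+24b^3\lambda t\le27V^2.
$$

Hölder's inequality gives $\mathbb E|X-\lambda t|\ge\sqrt{V/27}$, and hence $\mathbb E(X-\lambda t)^+\ge\sqrt{b\lambda t}/11$. Choose $\lambda t=b/(44\delta)^2\ge b$. Then (18) gives $\lambda D\ge b/(968\delta)$, which proves both bounds. ∎

Recall that $D^*$ is the supremum, over matrices of load $\rho$, of the infimum of $D$ over fixed schedules and causal policies with $P_l\le p$.

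**Theorem 4.**

*(a) Fix an integer $S\ge1$, and let $\rho=1-\varepsilon$ with $0<p\le\varepsilon\le1/(4S+4)$. Then (1) holds for all $N$ and $b$.*

*(b) Let $S=1$. Fix an integer $h\ge1$ and a load $\rho$ with $1/(h+1)<\rho<1/h$, and let $0<p\le\frac12\big(1-\frac1{(h+1)\rho}\big)$. Then $D^*\approx b+(Nb)^{1/h}$, with constants that also depend on $\rho$.*

*Proof.* First let $S=1$ and $\rho=1-\varepsilon\ge1/2$. Give every VC of positive rate a direct link of rate $(1+\varepsilon/2)\lambda_{ik}$ and frame length $C\ell b/(\varepsilon\lambda_{ik})$. Lemmas 1 and 2(c) and the bound (3), all of which also apply with $h=1$, give $D\lesssim Nb/\varepsilon$. This is the upper bound in (a) for $S=1$ and in (b) for $h=1$.

The other upper bounds follow from Theorem 2, with $h=S$ in (a) and $\varepsilon=1-h\rho$ in (b).

For the lower bound in (a), Theorem 3(a) applies with $h=S$ and $\theta=1/(2S+2)$. This suffices when $\varepsilon>1/200$, and otherwise we combine it with Theorem 3(b). The lower bound in (b) is Theorem 3(a). ∎

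Part (b) describes the hardware of [1], which has no speedup. As the load falls through $1/2,1/3,\dots$, each packet can afford one more deflection, and the term $Nb$ drops to its square root, its cube root, and so on. At these fixed loads, fixed tables already attain the optimum up to logarithmic factors, by Theorem 1.

## V. Conclusion

Near full load, the value of deflection in a BvN switch depends sharply on the speedup. Without speedup, the worst-case delay remains $Nb/(1-\rho)$ up to logarithmic factors under the best deflection rule. With speedup two, at most one planned deflection per packet reduces it to $\sqrt{Nb}+b/(1-\rho)$ up to such factors, with in-order delivery and arbitrarily small loss. No fixed schedule does better under uniform traffic.

The powers of the logarithm in our construction are large, so the results identify limits rather than a ready design. The additive bound also uses a central controller for the routing tables. It remains open whether local rules can attain it, whether the logarithmic factors can be removed, and what the delay is without speedup at the exact loads $\rho=1/h$ for $h\ge2$.

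## Appendix A: Construction of the Periodic Schedule

We prove Lemma 1 by Euler splitting [18]. Put $m=\lceil\log_2(2E/\varepsilon)\rceil$, and represent link $e$ by $n_e=\lceil2^mC_e/S\rceil$ parallel edges between its input and its output. Every degree is at most $(1-\varepsilon/2)2^m+E\le2^m$. Add dummy links to make the bipartite multigraph $2^m$-regular.

Divide it into two halves as follows. Give $\lfloor n_e/2\rfloor$ edges of each link to each half. The remaining edges form a bipartite multigraph with even degrees, which decomposes into even cycles. Assign the edges of each cycle to the halves alternately. Both halves are regular. Repeating this $m$ times gives a sequence of $2^m$ permutations, which is one period.

Every aligned block of $2^r$ permutations contains at least $\lfloor n_e2^{r-m}\rfloor$ tokens of link $e$. Any run of permutations consists of whole periods and at most $2m$ aligned blocks. An interval of length $t$ contains at least $St-1$ permutations, and hence at least

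$$
(St-1)n_e2^{-m}-2m\ge C_et-2m-1
$$

tokens of link $e$. ∎

## Appendix B: Queueing Analysis of One Link

We prove Lemma 2.

(a) Let the interval have length $t$, and let VC $a$ have marking probability $\chi_a$. With $v_a=\chi_a(e^\theta-1)$, the geometric burst sizes give

$$
\ln\mathbb Ee^{\theta X}=\sum_at\lambda_a\frac{v_a}{1-(b-1)v_a}.
$$

The second derivative at zero is $\sum_at\lambda_a(\chi_a+2(b-1)\chi_a^2)\le2\beta\mu$.

For $|\theta|\le1/(4\beta)$ we have $|(b-1)v_a|\le1/2$, so each fraction is at most $v_a+2bv_a^2\le\chi_a(\theta+8\beta\theta^2)$. Hence $\ln\mathbb Ee^{\theta(X-\mathbb EX)}\le8\beta\mu\theta^2$, and the Chernoff method gives the tail bound.

(b) Suppose that a batch is late. Take the last release time, no later than its own, just before which the queue was empty. Say that $m$ batches are released from then up to and including the late one. For $(m+1)L$ slots, every token of the link carries a packet of these batches. There are at least $(1+\delta)(m+1)Lz-\sigma$ such tokens. This number is at least (4), so no packet of these batches remains, a contradiction.

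(c) Apply (a) to $m$ frames, with $\mu=mLz$ and $y=(\delta m+\frac12)Lz$. The probability of exceeding (4) is at most

$$
2\exp\big(-c\,\delta(\delta m+\tfrac12)Lz/\beta\big)\le2\exp\big(-cC\ell(\delta m+\tfrac12)\big).
$$

Since $1/\delta\le2^\ell$, the sum over $m\ge1$ is below any prescribed power of $2^{-\ell}$ when $C$ is large. By (a), the size of a batch has second moment at most $3(Lz)^2$. The claim follows from (b), the Cauchy–Schwarz inequality, and $2^{-\ell}\le p/4$. ∎

## Appendix C: Random Splits

We prove Lemma 4 with the matrix Chernoff bounds [22]. Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$. Suppose that the expectation of the sum has all its eigenvalues in $[\mu_-,\mu_+]$. Then

$$
\Pr\{\lambda_{\min}\le\mu_-/2\}\le ne^{-\mu_-/(8R)},\qquad\Pr\{\lambda_{\max}\ge t\}\le n2^{-t/R}\quad\text{for }t\ge6\mu_+.\tag{19}
$$

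If $s=q$, every child equals $A/q$ and the lemma is immediate. Otherwise let each column choose a uniformly random $s$-subset of the colors, independently of the other columns. With $\Theta=C\ell/g^2$, we have $s\ge\Theta$ and $s/(\alpha q)\ge\Theta$.

*Row sums.* The variable $sr_{iJ}/r_i$ is a sum of independent terms in $[0,\alpha]$, with mean $s/q$. It deviates from its mean by more than half with probability at most $2e^{-\Theta/12}$.

*Gaps.* Work on the space $\sum_ir_ix_i=0$, with $\|x\|^2=\sum_ir_ix_i^2$. The quadratic forms

$$
Q_k(x)=\min_y\sum_iA_{ik}(x_i-y)^2
$$

satisfy $0\le Q_k(x)\le\alpha\|x\|^2$ and $\sum_kQ_k(x)\ge g\|x\|^2$. A fixed color retains each form independently with probability $s/q$. By (19), except with probability $n_0e^{-g\Theta/8}$, the retained forms sum to at least $gs\|x\|^2/(2q)$ for all $x$. Divide by $s$ and use $r_{iJ}\le3r_i/(2q)$. The forms are unchanged by adding a constant to $x$, so the child satisfies (5) with $g/3$.

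*Variances.* Fix a row $i$. Work on the space $\sum_Jx_J=0$, with $\|x\|^2=q^{-1}\sum_Jx_J^2$. The forms

$$
\frac{A_{ik}}{r_i}\Big(\sum_J\pi_k(J)x_J\Big)^2
$$

are independent, and each has norm at most $\alpha q/s\le1/\Theta$. Their expectations sum to at most $\|x\|^2/s\le\|x\|^2/\Theta$. Put $t=\frac12(g/72)^2$. By (19), except with probability $q2^{-t\Theta}$, their sum is at most $t\|x\|^2$ for all $x$.

Take $x=\mathbf 1_X-|X|/q$. Then the variance of $\pi_k(X)$ is at most $t|X|/q$. Its mean is $\sum_{J\in X}r_{iJ}/r_i\ge|X|/(2q)$. The variance is therefore at most $(g/72)^2$ times the mean, as a $(g/3)$-good split requires.

Since $\log n_0=O(\ell)$, a union bound over rows and colors shows that all three properties hold together with positive probability when $C$ is large. ∎
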